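\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\err}{\operatorname{err}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\bf The optimal number of measurements for group-sparse recovery with heavy-tailed block diagonal matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
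We show that a block diagonal matrix with $L$ independent $m\times d$ subexponential blocks recovers all vectors supported on $s$ groups of size at most $g$, in any given orthonormal basis, once $m$ is of order $sg+s\log(e+d/(gs))+\log L$. This is the worst case of a coherence-dependent condition that we prove to be optimal up to a constant at every level of coherence. The recovery is stable and robust. It requires only logarithmically many moments of the entries, and only a finite variance for flat bases such as the Fourier basis.
\end{abstract}

\section{Introduction}

Compressed sensing asks how few linear measurements allow an $s$-sparse vector in $\CC^n$ to be reconstructed. For a dense subgaussian matrix, $\ell_1$-minimization succeeds with order $s\log(en/s)$ measurements, and this order cannot be lowered \cite{CT,FR}. The same number suffices for subexponential entries \cite{FL} and under weak moment assumptions \cite{LM,DLR}, although such matrices may need more rows to satisfy the restricted isometry property (RIP) \cite{ALPT}.

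When several sensors each observe one segment of a signal, the measurement matrix takes the form
\begin{align}\label{model}
A=\Phi\Psi,\qquad \Phi=\begin{pmatrix}\Phi_1&&\\&\ddots&\\&&\Phi_L\end{pmatrix}.
\end{align}
Here $\Phi_1,\dots,\Phi_L$ are independent real $m\times d$ random matrices, and the fixed $dL\times dL$ unitary matrix $\Psi$ is the sparsity basis. Let $\I=\{\I_1,\dots,\I_G\}$ be a partition of $[dL]$ whose largest group has size $g$, and let $s\in[G]$. Given $y$ with $\|y-Ax\|_2\le\delta$, one estimates $x$ by solving
\begin{align}\label{program}
\min_{z\in\CC^{dL}}\|z\|_{\I,1}\quad\text{subject to}\quad\|Az-y\|_2\le\delta.
\end{align}
The notation is collected in Section \ref{sec:notation}. We say that $A$ has \emph{exact recovery of order $s$} if, for $\delta=0$, every $x$ supported on at most $s$ groups is the unique solution of \eqref{program}.

For subgaussian blocks, the RIP of \eqref{model} was studied by Eftekhari et al.\ \cite{EYRW} and by Chun and Adcock \cite{CA}. Koep et al.\ \cite{KBM} treated group sparsity. Write
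\[
\bar\mu=\sqrt d\max_{i\in[dL]}\|\Psi_{i,:}^\top\|_{\I,\infty},\qquad \mu_\I=\min(\bar\mu,1).
\]
They obtained the group RIP, and hence exact recovery, with probability $1-\eta$ when
\begin{align}\label{koep}
m\gtrsim s\mu_\I^2\log(dL)\log^2s\,\big(\log G+g\log(s/\mu_\I)\big)+\log\eta^{-1}.
\end{align}
They conjectured that the logarithmic factor in $s$ is an artifact and asked whether the other factors can be improved. Chen et al.\ \cite{CDD} extended the group RIP to $\varphi$-subgaussian entries, with a number of rows quadratic in $s$. For subexponential entries, Dai, Diao and Wang obtained a bound linear in $s$.

\begin{theorem}[Theorem 2 in \cite{DDW}]\label{thm:old}
Suppose that the blocks have i.i.d.\ entries with mean $0$, variance $1$ and subexponential norm $\tau$. Then $A$ has exact recovery of order $s$ with probability at least $1-\eta$ whenever
\begin{align}\label{old}
m\ge C(\tau)\max\Big(gLs\log\frac{dL}{gs},\ \log\eta^{-1}\Big).
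\end{align}
\end{theorem}

Condition \eqref{old} gains nothing from an incoherent basis, and it makes the total number $mL$ of measurements quadratic in $L$. We determine the correct order. Let $\Psi_l$ be the $l$-th block of $d$ consecutive rows of $\Psi$, and let $\Psi_{lj}$ consist of the columns of $\Psi_l$ indexed by $\I_j$. Define
\[
\mu=\max_{l,j}\|\Psi_{lj}\|,\qquad \nu=\max_{l,j}\|\Psi_{lj}\|_F.
\]
Then $L^{-1/2}\le\mu\le1$ and $\mu\le\nu\le\min(\sqrt g\,\mu,\bar\mu)$. For $0<\eta<1$, put
\begin{align}\label{parameters}
\theta=\min(1,s\mu^2),\quad
p=\Big\lceil\log\Big(e^4+\frac d{s\mu^2}\Big)\Big\rceil,\quad
D=\theta\Big(\log\frac e\theta\,\log\frac{eg}\mu+\log\frac L\eta\Big).
\end{align}

\begin{theorem}\label{thm:main}
Let $0<\alpha\le1$. Suppose that the entries $\xi$ of the blocks are independent, have mean $0$ and variance $1$, and satisfy $\|\xi\|_{L_k}\le\tau k^{1/\alpha}$ for $k\in[2p]$. Assume that
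\begin{align}\label{main}
m\ge C(\tau,\alpha)\big(s\nu^2+s\mu^2p+D+\theta p^{2/\alpha-1}\big).
\end{align}
Then, with probability at least $1-\eta$, for all $x,y,\delta$ with $\|y-Ax\|_2\le\delta$, every solution $x^\sharp$ of \eqref{program} satisfies
\begin{align}\label{stable}
\|x^\sharp-x\|_2\le\frac{\err_s(x)}{\sqrt s}+C(\tau,\alpha)\frac{\delta}{\sqrt m}.
\end{align}
Here $\err_s(x)$ is the $\ell_{\I,1}$-distance from $x$ to the vectors supported on at most $s$ groups. In particular, $A$ has exact recovery of order $s$.
\end{theorem}

Subexponential entries satisfy the hypothesis with $\alpha=1$. The last term of \eqref{main} can then be dropped, since $\theta p\le s\mu^2p$. Taking the worst basis gives the following result.

\begin{coro}\label{cor}
In Theorem \ref{thm:old}, condition \eqref{old} can be replaced by
\begin{align}\label{universal}
m\ge C(\tau)\Big(sg+s\log\Big(e+\frac d{gs}\Big)+\log\frac L\eta\Big).
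\end{align}
\end{coro}

For $\alpha=1$, condition \eqref{main} cannot be improved, even for random signs.

\begin{theorem}\label{thm:lower}
Let $K=2^n$ divide $L$, where $n\ge0$. Let $g$ divide $d\ge2$, and let $2\le s\le dK/g$ and $0<\eta\le1/4$. Partition $[dL]$ into consecutive intervals of length $g$ and set $\Psi=I_{L/K}\otimes U\otimes I_d$, where $U$ is the orthogonal $K\times K$ Walsh--Hadamard matrix. Thus $\mu^2=1/K$ and $\nu^2=g/K$. Suppose that the blocks have independent uniform $\pm1$ entries. If $A$ has exact recovery of order $s$ with probability at least $1-\eta$, then
\[
m\ge c\,(s\nu^2+s\mu^2p+D).
\]
\end{theorem}

If coherence is measured by $\bar\mu$, no moment above the second is needed.

\begin{theorem}\label{thm:variance}
Suppose that the entries $\xi$ of the blocks are independent, have mean $0$ and variance $1$, and satisfy $\E|\xi|\ge1/\tau$. The conclusion of Theorem \ref{thm:main} holds, with a constant depending only on $\tau$, whenever
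\[
m\ge C(\tau)\Big(s\bar\mu^2\log\frac{eG}s+D\Big).
\]
\end{theorem}

\begin{remark}
Suppose that $gs\le dL/e$, so that the logarithm in \eqref{old} is at least $1$. The right side of \eqref{universal} is then at most $C(\tau)(gs\log(dL/(gs))+\log\eta^{-1})$, so the factor $L$ is removed for every basis. In addition, $g$ is added to the logarithm instead of multiplying it. Theorem \ref{thm:lower} with $K=1$ shows that \eqref{universal} is optimal for $2\le s\le d/g$.

Incoherent bases gain a second factor $L$. For example, if $\mu^2\asymp1/L$, $L\le s\le\sqrt G$ and $\eta$ is fixed, then $mL\asymp s(g+\log G)$ measurements suffice in total. This is the order required by a dense Gaussian matrix.
\end{remark}

\begin{remark}
For $\alpha=1$, the right side of \eqref{main} is at most
\[
C(\tau)\Big(s\mu^2\big(g+\log(edL)\log(eL)\big)+\log\eta^{-1}\Big).
\]
Since $\mu\le\mu_\I$ and $L\le gG$, this saves at least a factor of order $\log^2s$ in the main term of \eqref{koep}, under a weaker tail assumption. Theorems \ref{thm:main} and \ref{thm:lower} therefore answer the question of \cite{KBM} as far as recovery is concerned. We do not claim the RIP, which can fail for subexponential entries at this rate already for $L=1$ \cite{ALPT}. For $L=g=1$ and $\Psi=I_d$, condition \eqref{main} gives the rate of \cite{DLR}. Theorem \ref{thm:lower} concerns the worst basis of a given coherence, and it does not address the last term of \eqref{main} when $\alpha<1$.
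\end{remark}

\begin{remark}
For the Fourier basis and $g=1$, we have $\bar\mu^2=\mu^2=1/L$. Fix $\eta$ and any law with mean $0$ and variance $1$ for the i.i.d.\ entries. Theorem \ref{thm:variance} gives recovery when
\[
mL\gtrsim s\log(edL/s)+\min(s,L)\log(e+L/s)\log(eL).
\]
This allows a single row per block when $L$ is large.
\end{remark}

Our proof uses a small-ball assumption, as in \cite{LM,DLR}, but replaces the empirical process estimates by a count of prediction mistakes. The predictors are versions of the $p$-norm perceptron of Grove et al.\ \cite{GLS}, and the use of mistake bounds to count approximations goes back at least to Zhang \cite{Zhang}. The device of keeping one potential through all scales, and charging each correction by its squared scale, appears in the work of Burstein, Iosevich and Krause \cite{BIK} on subsampled flat transforms. Here we couple two predictors. One locates the blocks that carry the signal, and its potential has a range governed by $\theta$ alone. The other predicts individual measurements and supplies the update directions of the first. Rows that are too large are never used for an update, which is why heavy tails are allowed. The subspace obstruction in Theorem \ref{thm:lower} is adapted from B{\l}asiok et al.\ \cite{BLLMR}.

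\section{Preliminaries}

\subsection{Notations}\label{sec:notation}

The letters $C,c$ stand for positive absolute constants whose values may vary. Dependence on parameters is shown in parentheses. We write $[n]=\{1,\dots,n\}$ and $\|\xi\|_{L_k}=(\E|\xi|^k)^{1/k}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\Psi_{i,:}$ is the $i$-th row of $\Psi$. Rows of $\Phi_l$ are written as column vectors $\phi\in\mathbb R^d$.

We regard $\CC^n$ as a real Hilbert space with $\langle a,b\rangle=\operatorname{Re}(a^*b)$, and derivatives refer to this structure. Put $\mathbb U=\{\pm1,\pm\mathrm i\}$. For $v\in\CC^{dL}$, let $v_j\in\CC^{\I_j}$ be its restriction to $\I_j$, and let $\|v\|_{\I,r}$ be the $\ell_r$-norm of $(\|v_j\|_2)_{j\in[G]}$. Define
\[
\Omega=\{x\in\CC^{dL}:\|x\|_2=1,\ \|x\|_{\I,1}\le4\sqrt s\}.
\]
Finally, let $\mu_{lj}=\|\Psi_{lj}\|$ and $\nu_{lj}=\|\Psi_{lj}\|_F$. Since $\Psi$ is unitary,
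\begin{align}\label{sums}
\sum_j\mu_{lj}^2\le\sum_j\nu_{lj}^2=d,\qquad \sum_l\mu_{lj}^2\le\sum_l\nu_{lj}^2\le g.
\end{align}

\subsection{Random variables with $\alpha$-subexponential moments}

In this subsection, $\phi=(\xi_1,\dots,\xi_d)^\top$ has independent centered real coordinates. The first lemma is stated for $\alpha=1$. It will be applied to smaller $\alpha$ by enlarging $\tau$.

\begin{lemma}\label{lem:moment}
Let $n$ be even, and suppose that $\|\xi_i\|_{L_k}\le\tau k$ for all $i$ and all $k\in[n]$. For every complex matrix $B$ with $d$ columns,
\[
\big\|\|B\phi\|_2\big\|_{L_k}\le C\tau\big(\sqrt k\|B\|_F+k\|B\|\big),\qquad k\in[n].
\]
\end{lemma}

\begin{proof}
We may assume that $k$ is even and, by stacking real and imaginary parts, that $B$ is real. Let $X_i$ be independent variables with density $e^{-|t|}/2$. For even $r\le k$, we have $\E\xi_i^r\le(e\tau)^rr!=\E(e\tau X_i)^r$. Symmetrizing and expanding the $k$-th power gives, for $a\in\mathbb R^d$,
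\[
\|a^\top\phi\|_{L_k}\le2e\tau\Big\|\sum_ia_iX_i\Big\|_{L_k}\le C\tau\big(\sqrt k\|a\|_2+k\|a\|_k\big).
\]
The last step follows by integrating Bernstein's tail bound $2\exp(-c\min(t^2/\|a\|_2^2,t/\|a\|_\infty))$; see \cite[Theorem 2.8.1]{V}.

Take $a=B^\top\gamma$, where $\gamma$ is an independent standard Gaussian vector, and let $b_i$ be the columns of $B$. We have $\|\gamma^\top B\phi\|_{L_k}=\|\gamma_1\|_{L_k}\|\|B\phi\|_2\|_{L_k}$, and
\[
\big\|\|B^\top\gamma\|_2\big\|_{L_k}\le\|\gamma_1\|_{L_k}\|B\|_F,\qquad
\big\|\|B^\top\gamma\|_k\big\|_{L_k}=\|\gamma_1\|_{L_k}\Big(\sum_i\|b_i\|_2^k\Big)^{1/k},
\]
where the inequality is Minkowski's. It remains to observe that
\[
k\Big(\sum_i\|b_i\|_2^k\Big)^{1/k}\le k\|B\|^{1-2/k}\|B\|_F^{2/k}\le k\|B\|+2\|B\|_F.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:smallball}
Suppose that $\E\xi_i^2=1$ and $\E|\xi_i|\ge1/\tau$ for all $i$. There is $\kappa=\kappa(\tau)\in(0,1]$ such that $\Prob\{|\phi^\top z|\ge\kappa\|z\|_2\}\ge\kappa$ for all $z\in\CC^d$.
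\end{lemma}

\begin{proof}
By symmetrization and the inequalities of Khintchine and Jensen,
\[
\E|\phi^\top z|\ge c\,\E\Big(\sum_i\xi_i^2|z_i|^2\Big)^{1/2}\ge c\|z\|_2/\tau.
\]
Since $\E|\phi^\top z|^2=\|z\|_2^2$, the claim follows from the Paley--Zygmund inequality.
\end{proof}

\subsection{Smooth potentials}

For $r\ge2$, $\rho>0$ and $v,w\in\CC^{dL}$, define
\begin{gather*}
H_{r,\rho}(v)=\rho^r+\sum_j\|v_j\|_2^r,\qquad F_{r,\rho}=\tfrac12H_{r,\rho}^{2/r},\\
R_{r,\rho}(v,w)=F_{r,\rho}(v+w)-F_{r,\rho}(v)-\langle\nabla F_{r,\rho}(v),w\rangle.
\end{gather*}
We omit the subscripts when they are clear. The function $F$ is convex and $C^2$, so $R\ge0$. By homogeneity,
\begin{align}\label{scaling}
R_{r,\rho}(v,tw)=t^2R_{r,\rho/t}(v/t,w),\qquad t>0.
\end{align}
The second derivative of $a\mapsto\|a\|_2^r$ in the direction $b$ is
\begin{align}\label{hessian}
Q(a,b)=r\|a\|_2^{r-2}\|b\|_2^2+r(r-2)\|a\|_2^{r-4}\langle a,b\rangle^2\le r(r-1)\|a\|_2^{r-2}\|b\|_2^2,
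\end{align}
extended by continuity at $a=0$.

\begin{lemma}\label{lem:potential}
The following statements hold.
\begin{enumerate}
\item $R(v,w)\le\frac{r-1}2\|w\|_{\I,r}^2$.
\item $R(v,w)\le\frac1{2r}H(v)^{2/r-1}\sum_j\max_{0\le t\le1}Q(v_j+tw_j,w_j)$.
\item For $x\in\Omega$, the potential $P(v)=F(v)-\langle v,x\rangle$ satisfies
\[
P(v)-P(v+w)=\langle w,x-\nabla F(v)\rangle-R(v,w),\qquad P(0)-P(v)\le\tfrac12\rho^2+8s^{1-2/r}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $t\mapsto t^{2/r}$ is concave, the second derivative of $F$ at $v$ in the direction $w$ is at most $r^{-1}H(v)^{2/r-1}\sum_jQ(v_j,w_j)$. By \eqref{hessian} and H\"older's inequality, this is at most $(r-1)\|w\|_{\I,r}^2$, which proves (i). Concavity also gives
\[
R(v,w)\le r^{-1}H(v)^{2/r-1}\big(H(v+w)-H(v)-\langle\nabla H(v),w\rangle\big),
\]
and Taylor's formula proves (ii). The identity in (iii) is the definition of $R$. With $r'=r/(r-1)$, H\"older's inequality gives $P(v)\ge-\frac12\|x\|_{\I,r'}^2$ and
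\[
\|x\|_{\I,r'}\le\|x\|_{\I,1}^{1-2/r}\|x\|_2^{2/r}\le4s^{1/2-1/r}.\qedhere
\]
\end{proof}

For a random increment, the average remainder can be much smaller than the bound in (i).

\begin{lemma}\label{lem:average}
Let $r\ge4$ be an integer, $\Lambda\ge1$ and $\sigma\in[0,\infty)^G$. Put $\Lambda_k=1$ for $k\le8$ and $\Lambda_k=\Lambda$ for $k>8$. Suppose that a random vector $W\in\CC^{dL}$ satisfies
\begin{align}\label{moments}
\|\langle\zeta,W_j\rangle\|_{L_k}\le\Lambda_k\frac{k\sigma_j}{\sqrt r},\qquad
\big\|\|W_j\|_2\big\|_{L_k}\le\Lambda_k\sqrt k\,\sigma_j
\end{align}
for all $j\in[G]$, $k\in[2r]$ and unit vectors $\zeta\in\CC^{\I_j}$. If $\rho\ge20\Lambda\sqrt r\|\sigma\|_r$, then $\E R_{r,\rho}(v,W)\le27\|\sigma\|_r^2$ for every $v$.
\end{lemma}

\begin{proof}
Groups with $\sigma_j=0$ contribute nothing to Lemma \ref{lem:potential}(ii). Fix any other $j$, write $v_j=\|v_j\|_2\zeta$ with $\|\zeta\|_2=1$, and put
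\[
a=|\langle\zeta,W_j\rangle|,\quad b=\|W_j\|_2,\quad h_j=\max(\|v_j\|_2,20\Lambda\sqrt r\sigma_j),\quad Y=\frac{2a}{h_j}+\frac{b^2}{h_j^2}.
\]
For $0\le t\le1$, we have $\|v_j+tW_j\|_2^2\le h_j^2(1+Y)$ and $|\langle v_j+tW_j,W_j\rangle|\le h_ja+b^2$. Hence
\[
Q(v_j+tW_j,W_j)\le rh_j^{r-2}(1+Y)^{r/2}\big(b^2+2ra^2+2rb^4/h_j^2\big).
\]
By \eqref{moments} with $k=4$ and $k=8$, the last factor has $L_2$-norm at most $(4+32+1)\sigma_j^2$. For $k\in[r]$, the same assumption gives
\[
\|Y\|_{L_k}\le\frac k{10r}+\frac k{200r}\le\frac k{2er}.
\]
Since $\binom rk\le(er/k)^k$, the binomial formula yields $\E(1+Y)^r\le\sum_{k\ge0}2^{-k}=2$. Lemma \ref{lem:potential}(ii) and the inequalities of Cauchy--Schwarz and H\"older now give
\[
\E R(v,W)\le27H(v)^{2/r-1}\sum_jh_j^{r-2}\sigma_j^2\le27\Big(\frac{\sum_jh_j^r}{H(v)}\Big)^{1-2/r}\|\sigma\|_r^2.
\]
The assumption on $\rho$ ensures that $\sum_jh_j^r\le H(v)$.
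\end{proof}

\section{Robust null space property}

The proof of Theorem \ref{thm:old} compares $\|Ax\|_1$ with $\|x\|_2$ from both sides. The two constants differ by a factor of order $\sqrt L$, and this produces the factor $L$ in \eqref{old}. We use a one-sided condition instead, which is a form of the robust null space property \cite[Chapter 4]{FR}.

\begin{definition}
A matrix $A$ has the \emph{robust group null space property} with constant $\beta>0$ if $\|Ax\|_2\ge\beta$ for all $x\in\Omega$.
\end{definition}

The following consequence is standard. We include its short proof.

\begin{theorem}\label{thm:nsp}
Suppose that $A$ has this property and that $\|y-Ax\|_2\le\delta$. Then every solution $x^\sharp$ of \eqref{program} satisfies $\|x^\sharp-x\|_2\le\err_s(x)/\sqrt s+4\delta/\beta$.
\end{theorem}

\begin{proof}
Let $h=x^\sharp-x$, and let $S$ index the $s$ groups on which $x$ has the largest norms. From $\|x+h\|_{\I,1}\le\|x\|_{\I,1}$ we obtain
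\[
\sum_{j\notin S}\|h_j\|_2\le\sum_{j\in S}\|h_j\|_2+2\err_s(x),
\]
so $\|h\|_{\I,1}\le2\sqrt s\|h\|_2+2\err_s(x)$. We may assume that $h\ne0$. Whether or not $h/\|h\|_2$ lies in $\Omega$,
\[
\|h\|_2\le\frac{\|h\|_{\I,1}}{4\sqrt s}+\frac{\|Ah\|_2}\beta\le\frac{\|h\|_2}2+\frac{\err_s(x)}{2\sqrt s}+\frac{2\delta}\beta.\qedhere
\]
\end{proof}

\section{Block diagonal matrices with independent rows}

We now establish the null space property under two assumptions on individual rows. The coordinates of a row need not be independent in this section.

\begin{theorem}\label{thm:rows}
Let $r\ge2$, $0<\kappa\le1$ and $\Gamma,\lambda>0$. Suppose that the rows of $\Phi_1,\dots,\Phi_L$ are independent, and that every row $\phi$ of $\Phi_l$ satisfies
\begin{align}
\Prob\{|\phi^\top z|\ge\kappa\|z\|_2\}&\ge\kappa&&\text{for all }z\in\CC^d,\label{A}\\
\Prob\Big\{\max_{\omega\in\mathbb U}R_{r,\rho}(v,\omega\Psi_l^*\phi)>\Gamma^2\Big\}&\le\kappa/2&&\text{for all }v\in\CC^{dL},\ \rho\ge\lambda\Gamma.\label{B}
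\end{align}
Put $B=s^{1-2/r}\Gamma^2+\theta\lambda^2$. If $m\ge C(\kappa)(B+D)$, then, with probability at least $1-\eta$,
\[
\inf_{x\in\Omega}\|Ax\|_2\ge c(\kappa)\sqrt m.
\]
\end{theorem}

The proof occupies three subsections. The first defines a procedure that reads the rows of $\Phi$ according to a word of instructions. The second shows that, for all words at once, many of the predicted measurements are large unless the word is expensive. The third associates to each $x\in\Omega$ a cheap word whose predictions are mostly accurate.

\subsection{The prediction procedure}

Set
\[
q=2+\log(1/\theta),\qquad M=\mu^{1-2/q},\qquad \rho_1=\lambda\sqrt\theta/\Gamma,\qquad\rho_2=\sqrt\theta/M.
\]
If $s\mu^2\ge1$, then $q=2$. Otherwise $s\mu^2=\theta$ and $\theta^{-2/q}\le e^2$. In both cases,
\begin{align}\label{qchoice}
s^{1-2/q}M^2\le e^2\theta.
\end{align}
For $u\in\CC^{dL}$, let $\pi_j(u)=\|u_j\|_2^q/H_{q,\rho_2}(u)$. Call block $l$ \emph{near} $u$ if $\sum_j\pi_j(u)\mu_{lj}^2>4^{-q}\mu^2$, and \emph{far} from $u$ otherwise. Since $\sum_j\pi_j(u)\le1$, \eqref{sums} shows that at most $L_1=\lceil4^qg/\mu^2\rceil$ blocks are near $u$. Since $\theta\ge\mu^2$,
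\begin{align}\label{nearcount}
\log(eL_1)\le C\log(eg/\mu).
\end{align}
Near blocks are therefore cheap to name. The next lemma shows that far blocks permit longer steps.

\begin{lemma}\label{lem:far}
Let $w=\Psi_l^*\zeta$ with $\|\zeta\|_2=1$, and let $t>0$. Then $R_{q,\rho_2}(u,tw)\le qt^2M^2/2$. If $l$ is far from $u$ and $tM\le\rho_2/4$, then $R_{q,\rho_2}(u,tw)\le2t^2M^2$.
\end{lemma}

\begin{proof}
We have $\|w\|_2=1$ and $\|w_j\|_2\le\mu_{lj}\le\mu$, so $\|w\|_{\I,q}\le M$. Lemma \ref{lem:potential}(i) gives the first claim, and also the second if $q=2$. For $q>2$, use Lemma \ref{lem:potential}(ii), \eqref{hessian} and the inequality $(a+b)^{q-2}\le2^{q-2}(a^{q-2}+b^{q-2})$ to get
\[
R_{q,\rho_2}(u,tw)\le\frac{q-1}2\,2^{q-2}t^2\Big(\sum_j\pi_j(u)^{1-2/q}\|w_j\|_2^2+\Big(\frac{tM}{\rho_2}\Big)^{q-2}M^2\Big).
\]
By Jensen's inequality with the weights $\|w_j\|_2^2$, the sum is at most $(4^{-q}\mu^2)^{1-2/q}=4^{2-q}M^2$. The other term has the same bound. Finally, $(q-1)2^{2-q}\le2$.
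\end{proof}

For each $l$, take an infinite sequence of \emph{auxiliary rows} distributed as the first row of $\Phi_l$. All auxiliary rows are independent of each other and of $\Phi$. They are used only in the proof.

The state of the procedure consists of two vectors $u,v\in\CC^{dL}$, a scale $\eps$, the record of which rows have been used, and at most one \emph{marked} block. Initially $u=v=0$ and $\eps=\sqrt\theta$, no row has been used, and no block is marked. The state determines two predictions for each block,
\[
\hat z_l=\Psi_l\nabla F_{r,\rho_1}(v),\qquad\tilde z_l=\Psi_l\nabla F_{q,\rho_2}(u).
\]
The \emph{current block} is the marked block if there is one. Otherwise it is the smallest $l$, if any, such that $\Phi_l$ has an unused row and $\|\tilde z_l\|_2\ge2\eps$. The instructions are as follows.

\begin{itemize}
\item $\mathsf{Read}(\omega)$, for $\omega\in\mathbb U\cup\{0\}$. With $l$ the current block, use the first unused row $\phi$ of $\Phi_l$ and add $t\omega\Psi_l^*\phi$ to $v$, where $t=\kappa\eps/(16\Gamma^2)$.
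\item $\mathsf{Probe}(\omega)$, for $\omega\in\mathbb U\cup\{0\}$. Do the same with the first unused auxiliary row of the current block.
\item $\mathsf{Near}(i)$, for $i\in[L_1]$. Put the mark on the $i$-th block that is near $u$.
\item $\mathsf{Far}(l)$, for $l\in[L]$. Put the mark on block $l$.
\item $\mathsf{Correct}$. With $l$ the marked block and $\zeta=(\hat z_l-\tilde z_l)/\|\hat z_l-\tilde z_l\|_2$, add $t'\Psi_l^*\zeta$ to $u$ and remove the mark. Here $t'=\eps/(8qM^2)$ if $l$ is near $u$, and $t'=\eps/(8M^2)$ otherwise.
\item $\mathsf{Halve}$. Replace $\eps$ by $\eps/2$.
\end{itemize}

An instruction that is undefined in the present state is \emph{void} and changes nothing. A \emph{word} is a finite sequence of instructions, executed from the initial state. All quantities attached to an instruction, including its scale, are evaluated just before it is executed.

Let $c_0=\log(416/\kappa)$. We assign cost $0$ to $\mathsf{Read}(0)$, cost $c_0+\log L_1$ to each $\mathsf{Near}(i)$, and cost $c_0+\log L$ to each $\mathsf{Far}(l)$. The other eleven instructions each have cost $c_0$.

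A row $\phi$ of block $l$, actual or auxiliary, is \emph{tame} in a given state if
\[
\max_{\omega\in\mathbb U}R_{r,\rho_1}(v,t\omega\Psi_l^*\phi)\le t^2\Gamma^2,\qquad t=\kappa\eps/(16\Gamma^2).
\]
Since $\eps\le\sqrt\theta$, we have $\rho_1/t\ge\lambda\Gamma$. Thus \eqref{scaling}, \eqref{A} and \eqref{B} give, for every fixed state and every $z\in\CC^d$,
\begin{align}\label{fresh}
\Prob\{\phi\text{ is tame and }|\phi^\top z|\ge\kappa\|z\|_2\}\ge\kappa/2.
\end{align}

\subsection{The uniform lower bound over words}

A $\mathsf{Read}$ is a \emph{success} if its row is tame and satisfies $|\phi^\top\hat z_l|\ge\kappa\|\hat z_l\|_2$. By convention, a void $\mathsf{Read}$ is also a success. In the sums below, each instruction of a word is counted with its own scale.

\begin{lemma}\label{lem:words}
There is an event $\mathcal E$, depending on $\Phi$ and the auxiliary rows, such that $\Prob(\mathcal E)\ge1-\eta/2$ and, on $\mathcal E$, every word satisfies
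\[
\sum_{\rm successes}\eps^2\ge\frac\kappa8\sum_{\mathsf{Read}}\eps^2-\sum_{\rm all}\cost\cdot\,\eps^2-\theta\log\frac{64}{\kappa\eta}.
\]
\end{lemma}

\begin{proof}
Fix a word $\mathbf a=(a_1,\dots,a_n)$. Let $N$ be its number of $\mathsf{Read}$ instructions, and let $S$ be the random number of successes. The state and the choice of the next row depend only on the rows already used. By \eqref{fresh}, each $\mathsf{Read}$ is therefore a success with conditional probability at least $\kappa/2$. Hence
\[
\E e^{-S}\le\big(1-(1-e^{-1})\kappa/2\big)^N\le e^{-\kappa N/4}.
\]
Put $Z(\mathbf a)=\exp(\kappa N/8-S-\sum_i\cost(a_i))$. Then $\E Z(\mathbf a)\le\prod_if(a_i)$, where $f(\mathsf{Read}(0))=e^{-\kappa/8}$ and $f(a)=e^{-\cost(a)}$ for all other instructions. Moreover,
\[
\sum_af(a)=e^{-\kappa/8}+13e^{-c_0}\le1-\kappa/32.
\]
Summing over words of all lengths gives $\E\sum_{\mathbf a}Z(\mathbf a)\le32/\kappa$. By Markov's inequality, the event $\mathcal E=\{\sum_{\mathbf a}Z(\mathbf a)\le64/(\kappa\eta)\}$ has probability at least $1-\eta/2$.

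Now work on $\mathcal E$. For any word, set
\[
b_i=\mathbf 1\{a_i\text{ is a success}\}-\tfrac\kappa8\mathbf 1\{a_i\text{ is a }\mathsf{Read}\}+\cost(a_i).
\]
Every prefix is itself a word, so $b_1+\dots+b_i\ge-\log(64/(\kappa\eta))$ for all $i$. The scales $\eps_i$ are nonincreasing and $\eps_1^2=\theta$. With $\eps_{n+1}=0$, summation by parts gives
\[
\sum_ib_i\eps_i^2=\sum_i(\eps_i^2-\eps_{i+1}^2)(b_1+\dots+b_i)\ge-\theta\log\frac{64}{\kappa\eta}.\qedhere
\]
\end{proof}

\subsection{The word associated with a vector}

\begin{lemma}\label{lem:encode}
Fix a realization of $\Phi$ and a vector $x\in\Omega$. With probability at least $1/2$ over the auxiliary rows, there is a word such that
\begin{gather}
\sum_{\rm all}\cost\cdot\,\eps^2\le C(\kappa)(B+D),\label{cheap}\\
\sum_{\mathsf{Read}}\eps^2\ge\frac m{36},\label{cover}\\
\|Ax\|_2^2\ge\frac{\kappa^2}4\Big(\sum_{\rm successes}\eps^2-C(\kappa)B\Big).\label{accurate}
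\end{gather}
\end{lemma}

\begin{proof}
Put $z_l=\Psi_lx$. Then $\sum_l\|z_l\|_2^2=1$ and $\|z_l\|_2\le\min(1,\mu\|x\|_{\I,1})\le4\sqrt\theta$.

\emph{Construction.} Before issuing a $\mathsf{Read}$ or a $\mathsf{Probe}$, we inspect the row $\phi$ that it will use. Call the instruction a \emph{mistake} if $\phi$ is tame and $|\phi^\top(z_l-\hat z_l)|\ge\kappa\eps/4$. In that case choose $\omega\in\mathbb U$, by a fixed rule, such that
\begin{align}\label{sign}
\operatorname{Re}\big(\bar\omega\,\phi^\top(z_l-\hat z_l)\big)\ge\kappa\eps/8.
\end{align}
Otherwise choose $\omega=0$. To \emph{tune} means to issue $\mathsf{Probe}$ instructions as long as the current block satisfies $\|z_l-\hat z_l\|_2>\eps/4$. Tuning does not change the current block. A \emph{stage} consists of three steps.
\begin{enumerate}
\item As long as some $l$ satisfies $\|z_l-\tilde z_l\|_2>\eps$, mark the smallest such $l$, tune, and issue $\mathsf{Correct}$. The mark is placed by $\mathsf{Near}$ if $l$ is near $u$, and by $\mathsf{Far}$ otherwise.
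\item As long as there is a current block, tune and then issue one $\mathsf{Read}$.
\item Issue $\mathsf{Halve}$.
\end{enumerate}
We stop after the first stage whose scale satisfies $3\eps\le\min\{\|z_l\|_2:z_l\ne0\}$. The next two estimates hold for every initial segment of the construction. Termination will follow from them.

\emph{The mistakes.} The vector $v$ changes only at mistakes. By Lemma \ref{lem:potential}(iii), \eqref{sign} and tameness, each mistake decreases $F_{r,\rho_1}(v)-\langle v,x\rangle$ by at least
\[
\frac{t\kappa\eps}8-t^2\Gamma^2=\frac{\kappa^2\eps^2}{256\Gamma^2}.
\]
The total decrease is at most $\rho_1^2/2+8s^{1-2/r}\le8B/\Gamma^2$. Consequently,
\begin{align}\label{mistakes}
\sum_{\rm mistakes}\eps^2\le2^{11}\kappa^{-2}B.
\end{align}

\emph{The corrections.} At a $\mathsf{Correct}$, we have $\|z_l-\tilde z_l\|_2>\eps$ and $\|z_l-\hat z_l\|_2\le\eps/4$. Thus $\zeta$ is defined, and
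\[
\langle\zeta,z_l-\tilde z_l\rangle\ge\|\hat z_l-\tilde z_l\|_2-\eps/4\ge\eps/2.
\]
Also $t'M\le\rho_2/8$. Lemma \ref{lem:far} gives $R_{q,\rho_2}(u,t'\Psi_l^*\zeta)\le t'\eps/4$ for both near and far blocks. Hence $F_{q,\rho_2}(u)-\langle u,x\rangle$ decreases by at least $t'\eps/4$. By Lemma \ref{lem:potential}(iii) and \eqref{qchoice}, its total decrease is at most $\rho_2^2/2+8s^{1-2/q}\le60\theta/M^2$. Therefore
\begin{align}\label{corrections}
\sum_{\text{far corrections}}\eps^2+\frac1q\sum_{\text{near corrections}}\eps^2\le1920\,\theta.
\end{align}

\emph{The probes.} The decision to probe is made before the auxiliary row is inspected, and only when $\|z_l-\hat z_l\|_2>\eps/4$. By \eqref{fresh} with $z=z_l-\hat z_l$, each probe is a mistake with conditional probability at least $\kappa/2$. Monotone convergence and \eqref{mistakes} give
\[
\E\sum_{\mathsf{Probe}}\eps^2\le\frac2\kappa\,\E\sum_{\rm mistakes}\eps^2\le2^{12}\kappa^{-3}B.
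\]
With probability at least $1/2$, we thus have $\sum_{\mathsf{Probe}}\eps^2\le2^{13}\kappa^{-3}B$. We work on this event. Only finitely many scales occur, so there are finitely many probes and, by \eqref{corrections}, finitely many corrections. There are at most $mL$ reads. The construction therefore produces a word, and none of its instructions is void.

\emph{Proof of \eqref{cheap}.} A $\mathsf{Read}$ has positive cost only if it is a mistake, so reads and probes contribute at most $C(\kappa)B$. Halvings contribute at most $2c_0\theta$. Each marking is followed by one correction at the same scale, and $u$ does not change in between. By \eqref{corrections} and \eqref{nearcount}, markings and corrections contribute at most
\[
C(\kappa)\theta\big(q\log(eL_1)+\log(eL)\big)\le C(\kappa)D.
\]
Since $\theta\le D$, this proves \eqref{cheap}.

\emph{Proof of \eqref{cover}.} Throughout step (ii), we have $\|z_l-\tilde z_l\|_2\le\eps$ for every $l$. At the end of that step, every block with $\|z_l\|_2\ge3\eps$ has therefore been read completely. For $z_l\ne0$, consider the first stage with $\|z_l\|_2\ge3\eps$. Its scale is at least $\|z_l\|_2/6$; for the initial stage this follows from $\|z_l\|_2\le4\sqrt\theta$. All $m$ rows of $\Phi_l$ are thus read at scales at least $\|z_l\|_2/6$. Summing over $l$ gives \eqref{cover}.

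\emph{Proof of \eqref{accurate}.} At every $\mathsf{Read}$, we have $\|\tilde z_l\|_2\ge2\eps$, hence $\|z_l\|_2\ge\eps$ and, after tuning, $\|\hat z_l\|_2\ge3\eps/4$. If this instruction is a success and is not a mistake, then
\[
|\phi^\top z_l|\ge|\phi^\top\hat z_l|-|\phi^\top(z_l-\hat z_l)|\ge\kappa\eps/2.
\]
Different reads correspond to different coordinates $\phi^\top z_l$ of $Ax$. Summing the squares and using \eqref{mistakes} gives \eqref{accurate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rows}]
By Lemma \ref{lem:words} and Markov's inequality, $\Prob(\mathcal E^c\mid\Phi)<1/2$ with probability at least $1-\eta$. Fix such a realization of $\Phi$, and let $x\in\Omega$ be arbitrary. Some realization of the auxiliary rows lies both in $\mathcal E$ and in the event of Lemma \ref{lem:encode}. Applying Lemma \ref{lem:words} to the resulting word, and using $\theta\log(64/(\kappa\eta))\le C(\kappa)D$, we obtain
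\[
\|Ax\|_2^2\ge\frac{\kappa^2}4\Big(\frac{\kappa m}{288}-C(\kappa)(B+D)\Big).
\]
This inequality does not involve the auxiliary rows, and it holds for every $x\in\Omega$. The assumption on $m$ completes the proof.
\end{proof}

\section{Proof of the main results}

We verify \eqref{B} by the following observation. Suppose that the four vectors $W=\omega\Psi_l^*\phi$, $\omega\in\mathbb U$, satisfy \eqref{moments}, and that $\Gamma^2\ge432\|\sigma\|_r^2/\kappa$. Then $\Gamma\ge20\|\sigma\|_r$. Since $R\ge0$, Lemma \ref{lem:average} and Markov's inequality give
\begin{align}\label{verify}
\Prob\Big\{\max_{\omega\in\mathbb U}R_{r,\rho}(v,\omega\Psi_l^*\phi)>\Gamma^2\Big\}\le\frac\kappa4\qquad\text{for all }v\text{ and all }\rho\ge\Lambda\sqrt r\,\Gamma.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:main}]
H\"older's inequality gives $\E|\xi|\ge\|\xi\|_{L_4}^{-2}$. By Lemma \ref{lem:smallball}, condition \eqref{A} holds with $\kappa=\kappa(\tau,\alpha)$.

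Take $r=p$ and $\Lambda=p^{1/\alpha-1}$. Then $\|\xi\|_{L_k}\le8^{1/\alpha-1}\tau\Lambda_kk$ for $k\in[2p]$. Apply Lemma \ref{lem:moment}, with $n=8$ and with $n=2p$, to the matrices $\omega\Psi_{lj}^*$ and $\omega\zeta^*\Psi_{lj}^*$. Since $k\le\sqrt{2pk}$ for $k\le2p$, it follows that $W=\omega\Psi_l^*\phi$ satisfies \eqref{moments} with
\[
\sigma_j^2=C(\tau,\alpha)(\nu_{lj}^2+p\mu_{lj}^2).
\]
By \eqref{sums} and the inequalities $d/(s\nu^2)\le d/(s\mu^2)\le e^p$,
\[
\|\sigma\|_p^2\le C(\tau,\alpha)\Big(\nu^2\Big(\frac d{\nu^2}\Big)^{2/p}+p\mu^2\Big(\frac d{\mu^2}\Big)^{2/p}\Big)\le C(\tau,\alpha)s^{2/p}(\nu^2+p\mu^2).
\]
Thus \eqref{verify} gives \eqref{B} with $\Gamma^2=C(\tau,\alpha)s^{2/p}(\nu^2+p\mu^2)$ and $\lambda^2=p^{2/\alpha-1}$. In Theorem \ref{thm:rows}, we then have
\[
B=C(\tau,\alpha)(s\nu^2+s\mu^2p)+\theta p^{2/\alpha-1}.
\]
Theorems \ref{thm:rows} and \ref{thm:nsp} prove \eqref{stable}.
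\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Subexponential entries satisfy $\|\xi\|_{L_k}\le C\tau k$ for all $k$, so we may take $\alpha=1$. We have $s\nu^2\le sg$. Since $t\mapsto t\log(e^4+d/t)$ is increasing,
\[
\theta p\le s\mu^2p\le2s\log(e^4+d/s)\le Cs\big(g+\log(e+d/(gs))\big).
\]
Finally, $1/\mu\le\sqrt{s/\theta}$, $\theta\log(e/\theta)\le1$ and $\theta\log^2(e/\theta)\le2$. These inequalities give $D\le\log(gs)+2+\log(L/\eta)$. Hence \eqref{universal} implies \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The first two terms.} The matrix $A$ is block diagonal with $L/K$ blocks of size $mK\times dK$, each containing $G_0=dK/g$ groups. Fix a realization with exact recovery and consider the first of these blocks. Its columns in any $s$ groups are linearly independent, so $mK\ge sg$.

Keeping one column from each group gives a real $mK\times G_0$ matrix that recovers all $s$-sparse vectors by $\ell_1$-minimization. By \cite[Theorem 10.11]{FR}, a real matrix with $G_0$ columns that recovers all $2s'$-sparse vectors in this way has at least $s'\log(G_0/(4s'))/\log9$ rows. Taking $s'=\lfloor s/2\rfloor$ and combining the two bounds, we get $mK\ge cs(g+\log(G_0/s))$. Since $d/(s\mu^2)=gG_0/s$, it follows that
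\begin{align}\label{lower1}
s\nu^2+s\mu^2p\le Cm.
\end{align}

\emph{An obstruction.} Index the blocks of $\Phi$ by $[L/K]\times\mathbb F_2^n$. Call a block \emph{blind} if its first two columns agree. The blocks are blind independently, each with probability $2^{-m}$. Let $k$ be the least nonnegative integer with $2^k\ge2K/s$. Then $k\le n$ and $1/\theta\le2^k\le4/\theta$.

Suppose that all blocks in $\{a\}\times V$ are blind, where $V\subset\mathbb F_2^n$ is an affine subspace of dimension $k$. With $\mathbf e_i$ denoting the standard basis vectors, put
\[
x=\mathbf e_a\otimes U\mathbf 1_V\otimes(\mathbf e_1-\mathbf e_2).
\]
This vector has $2\cdot2^{n-k}\le s$ nonzero coordinates. Since $U^2=I_K$, it satisfies $Ax=0$, so exact recovery fails.

\emph{The term $\theta\log(L/\eta)$.} There are $2^{-k}L$ disjoint sets of the form $\{a\}\times V$. Therefore $1-\eta\le\exp(-2^{-k}L\,2^{-m2^k})$, which gives $2^{-k}L\,2^{-m2^k}\le2\eta$. Hence
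\begin{align}\label{lower2}
\log_2(L/\eta)\le m2^k+k+1\le8m/\theta.
\end{align}

\emph{The remaining term.} Suppose that $n\ge8$, $k\le n/4$ and $m2^k\le(k+1)n/4$. Let $X$ count the $k$-dimensional affine subspaces $V$ for which all blocks in $\{1\}\times V$ are blind. A fixed $V$ contains at most $2^{k(i+1)}$ affine subspaces of dimension $i$. A uniformly chosen $k$-dimensional affine subspace $V'$ contains a given one of them with probability
\[
2^{k-n}\prod_{j=0}^{i-1}\frac{2^k-2^j}{2^n-2^j}\le2^{(k-n)(i+1)}.
\]
Disjoint subspaces give independent events. If $\dim(V\cap V')=i$, the joint probability is $2^{m2^i}$ times the product of the two probabilities. Since $2^i/(i+1)$ is nondecreasing on the nonnegative integers, $m2^i\le(i+1)n/4$ for $i\le k$. Chebyshev's inequality now gives
\[
\Prob\{X=0\}\le\frac{\operatorname{Var}X}{(\E X)^2}\le\sum_{i=0}^k2^{m2^i-(n-2k)(i+1)}\le\sum_{i\ge0}2^{-(i+1)n/4}\le\frac13.
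\]
This contradicts $\eta\le1/4$, so one of the three suppositions fails. If $n<8$ or $n<4k$, then $n+1\le8(k+1)$. Since $m\ge1$, in every case we obtain $2^{-k}(k+1)(n+1)\le Cm$. Thus
\[
\theta\log(e/\theta)\log(e/\mu)\le Cm.
\]
Finally,
\[
\theta\log(e/\theta)\log g\le\theta\log^2(e/\theta)+\theta\log^2g\le2+s\nu^2.
\]
Together with \eqref{lower1} and \eqref{lower2}, these bounds give $D\le Cm$ and prove the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variance}]
Lemma \ref{lem:smallball} gives \eqref{A} with $\kappa=\kappa(\tau)$. Let $\phi=(\xi_i)$ be a row of $\Phi_l$. Put $T=2\sqrt{d/\kappa}$, $\xi_i'=\xi_i\mathbf 1\{|\xi_i|\le T\}$ and $\phi'=(\xi_i')$. Then
\[
\Prob\{\phi'\ne\phi\}\le d/T^2=\kappa/4,\qquad|\E\xi_i'|\le1/T.
\]
For $W=\omega\Psi_l^*\phi'$, we can write $W_j=\sum_i\xi_i'b_i$ with $\|b_i\|_2\le\bar\mu/\sqrt d$. In particular, $\|\E W_j\|_2\le\bar\mu$.

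The variable $Y=\|\phi'\|_2^2/T^2$ is a sum of independent $[0,1]$-valued variables, and $\E Y\le1$. Thus $\E e^Y\le e^{e-1}$, and $\|\sqrt Y\|_{L_k}\le C\sqrt k$. Symmetrization and Khintchine's inequality in Hilbert space give, for all $k\ge1$,
\[
\big\|\|W_j\|_2\big\|_{L_k}\le\bar\mu+C\sqrt k\,\frac{\bar\mu T}{\sqrt d}\|\sqrt Y\|_{L_k}\le C(\tau)k\bar\mu.
\]
Hence \eqref{moments} holds with $r=\lceil\log(e^4G/s)\rceil$, $\Lambda=1$ and $\sigma_j=C(\tau)\sqrt r\,\bar\mu$. Since $G^{2/r}\le e^2s^{2/r}$, we may apply \eqref{verify} to $\phi'$ with $\Gamma^2=C(\tau)s^{2/r}r\bar\mu^2$. Adding the probability that $\phi'\ne\phi$ proves \eqref{B} for $\phi$, with $\lambda^2=r$. Since $\theta\le s\bar\mu^2$, we have $B\le C(\tau)s\bar\mu^2\log(eG/s)$. Theorems \ref{thm:rows} and \ref{thm:nsp} finish the proof.
\end{proof}

\end{document}
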